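\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Forecasting the Performance of Rating Systems:\\ Sharp Limits for Tests Without Ground Truth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A platform chooses a rating scale in order to rank sellers who will eventually have many ratings. It makes this choice from a test in which each seller has few ratings and no seller's quality is known. We ask how far into the future such a test can see.

First, we show that $n$ ratings per seller, from unlimited sellers, determine the Kendall correlation between the true ranking and the ranking after $k$ ratings up to an error of order $\min\{1,\sqrt{k}/n\}$, and that this order is exact. With $N\ge n^4$ test sellers and $k\ge n$, the minimax error is of order $\min\{1,\sqrt{k/H}\}$, where $H=n\min\{n,\log N\}$. The only structure we impose on the rating distributions is that better sellers receive stochastically higher ratings. The upper bounds hold for every monotone way of aggregating ratings, and neither the constants nor the required number of sellers depend on the number of levels in the scale.

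Second, we study the comparison of scales by their large deviations learning rates. With $M$ equally likely quality types, $M$ ratings per seller determine a scale's rate. With $M-1$, no test can tell which of two scales has a nearly optimal binary rate and which has a rate arbitrarily close to zero.
\end{abstract}

\section{Introduction}

Online platforms can change how informative their ratings are by changing the question they ask. \citet{gj} demonstrate this in a labor market, and propose a method for choosing among rating scales. The platform tests each scale, estimates the joint distribution of seller quality and ratings, and computes how quickly the ranking by average score will approach the true ranking.

The difficulty is that quality is unobserved. Garg and Johari replace it by the average of about three ratings from other treatment cells, and they caution that the resulting estimates are noisy. The estimates are then used to describe a market in which every seller has a long record. The procedure is therefore a \emph{forecast}, from a few ratings per seller to many, of agreement with a ranking that is never seen.

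In this paper we ask when such a forecast is possible. If a test gives each seller $n$ ratings, for which $k$ can the platform predict the accuracy $W_k$ of its ranking after $k$ ratings? The test does not directly measure even $W_1$. Our contributions are the following.

{\bf A test sees quadratically far ahead.} Two markets that produce the same test data have values of $W_k$ within $C\sqrt{k}/n$ of each other, and this cannot be improved. Thus the horizon of a test is of order $n^2$. The constant $C$ is the same for a thumbs-up button, a hundred-point slider, and a form with many questions. It is also the same for averages with arbitrary scores, medians, and all other monotone aggregators. This uniformity is our main technical contribution. Existing sharp results on learning a population from few observations per individual concern binary observations, and their multivariate versions deteriorate with the dimension.

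{\bf Additional sellers help only logarithmically.} With $N$ test sellers, the horizon is of order $n\min\{n,\log N\}$. One fitted model attains it for all aggregators at once, so the platform can also optimize its scores on that model. In contrast, treating a seller's average test rating as her quality can fail as soon as $k$ is much larger than $n$.

{\bf An exact threshold for comparing learning rates.} In the model of Garg and Johari with $M$ types, $M$ ratings per seller identify the large deviations rate of a scale. With one rating fewer, an excellent scale and an arbitrarily slow one can be exchanged without changing the distribution of the data, even when the same sellers are rated on both.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:framework} gives the model and the forecasting bounds, and Section~\ref{sec:application} turns to existing methods of comparing scales. All proofs are in the Appendix.

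\section{Related literature}
\label{sec:related}

\subsection{Design of rating scales}
We take the model and the objective from \citet{gj}. \citet{gjbinary} optimize binary scales, and \citet{shan} show the benefit of using several binary scales together. These design methods take the relation between quality and ratings as an input. We study how much of the resulting performance can be learned from ratings alone.

\subsection{Inference from few observations per individual}
Predicting the reliability of a long test from a short one goes back to \citet{spearman} and \citet{brown}. Their formula concerns linear correlation, which depends only on second moments. \citet{lord} studies the estimation of an entire population of success probabilities from $n$ binary trials per individual. \citet{tian} show that the optimal Wasserstein error in this problem is of order $1/n$. \citet{vinayak} show that it becomes $1/\sqrt{n\log N}$ when $n$ is between $\log N$ and a power of $N$. The same resolution has recently been obtained for majority-vote accuracy with two possible answers \citep{majority}, and there are related limits for extrapolating the success rates of language models \citep{singh,passn}.

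The quantity $n\min\{n,\log N\}$ is thus already familiar for binary data, and our lower bounds use the moment-matching method of this literature. What is new is the upper bound for general scales. Applying a binary result at each threshold of a scale loses a factor that grows with the number of levels. The multivariate guarantees of \citet{tian} and \citet{li} depend on the dimension of the population, and a stochastically ordered population can span a space of any dimension. We know of no earlier bound of order $1/n$ for ordered populations that is free of this dependence.

For mixtures of $M$ types with unknown weights, $2M-1$ observations per individual are necessary and sufficient for identification \citep{vandermeulen}. With equal weights, the reduction to $M$ is an elementary consequence of Newton's identities. Our addition is the pair of exchangeable scales, which builds on the classical fact that a regular $M$-gon integrates trigonometric polynomials of degree below $M$ exactly.

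\subsection{Polynomials and quantum mean estimation}
Our main proof needs low-degree polynomials that separate nearby distributions. Quantum algorithms are a known source of such polynomials \citep{beals}, and they distinguish two given distributions quadratically faster than sampling does \citep{belovs}. We borrow from \citet{kothari} the idea of encoding a real value $h$ by the phase $2\arctan h$. We analyze this encoding through the logarithm of an analytic function with positive real part, a classical device from the Markov moment problem \citep{krein}. The proof itself uses no quantum computation.

\section{A framework to forecast the performance of a scale}
\label{sec:framework}

\subsection{Model}

{\bf Scale}. A scale is a finite totally ordered set $Y$ with at least two levels. For a distribution $\sigma$ on $Y$, write $\sigma(h)=\sum_y\sigma(y)h(y)$. We write $\sigma\preceq\sigma'$ if $\sigma(h)\le\sigma'(h)$ for every nondecreasing $h$. This definition, and those below, also make sense when $Y$ is only partially ordered. An example is the set of responses to a form with several questions, ordered coordinatewise.

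{\bf Sellers and ratings}. Each seller has a quality percentile $u$, uniform on $[0,1]$. Given $u$, her ratings are independent with distribution $\rho_u$. A \emph{market} is a family $\rho=(\rho_u)$ with $\rho_u\preceq\rho_v$ whenever $u\le v$.

{\bf Aggregation}. After $k$ ratings, sellers are ranked by an \emph{aggregator} $T:Y^k\to\mathbb R$, which is nondecreasing in each argument. We call $T$ a \emph{score average} if $T=\frac1k\sum_i\phi(y_i)$ for a nondecreasing, nonconstant score function $\phi$.

{\bf Platform objective}. Draw two independent sellers with percentiles $U,V$ and aggregates $T_U,T_V$. The objective is Kendall's correlation
\[
W_k(\rho,T)=\E\big[\sgn(U-V)\,\sgn(T_U-T_V)\big].
\]
Suppose $\rho_u$ is constant on each of $M$ equal intervals. This is the model of \citet{gj} with the equal match rates used in their application, and our $W_k$ is $1-1/M$ times theirs.

{\bf Test}. The platform observes $n$ ratings for each of $N$ independent sellers, and does not observe their percentiles. Each seller's record has distribution
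\[
L_n(\rho)=\int_0^1\rho_u^{\otimes n}\,du .
\]

Throughout, $C$ and $c$ denote positive absolute constants, which may change between occurrences. Logarithms are natural, and $\TV$ is total variation distance.

\subsection{What a test with unlimited sellers determines}

With unlimited sellers, the platform learns exactly $L_n(\rho)$. Our first result measures the uncertainty that remains.

\begin{theorem}\label{thm:horizon}
Fix any scale and any $n,k\ge1$.
\begin{enumerate}
\item[(a)] If $L_n(\rho)=L_n(\rho')$, then for every aggregator $T$,
\[
|W_k(\rho,T)-W_k(\rho',T)|\le C\,\frac{\sqrt k}{n}.
\]
The same bound holds on any finite partially ordered set of responses.
\item[(b)] For every score average $T$, there are markets with $L_n(\rho)=L_n(\rho')$ and
\[
|W_k(\rho,T)-W_k(\rho',T)|\ge c\min\{1,\sqrt k/n\}.
\]
\end{enumerate}
\end{theorem}

Hence a forecast of $W_k$ to a small accuracy $\varepsilon$ requires order $\sqrt k/\varepsilon$ ratings per seller, and this many suffice.

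Without an ordering of sellers, no extrapolation uniform in $Y$ is possible. For example, let a seller's responses be random points on the graph of her own random polynomial over a large finite field. Polynomials of degree less than $n$ and polynomials of degree at most $n$ give the same law for $n$ responses, and nearly disjoint laws for $n+1$.

The proof of part (a) uses the ordering as follows. The test reveals the population mean of every polynomial of degree $n$ in $\rho_u$. Fix a monotone event concerning $k$ ratings, such as the aggregate exceeding a cutoff. The sellers for whom this event has probability above a given level form a chain, so they all dominate a single distribution. Likewise, the sellers of a competing market who fall below a lower level are all dominated by a single distribution. If the two levels differ by $\eta$, we separate the two groups by a bounded polynomial of degree $O(\sqrt k/\eta)$. Combining these polynomials over a geometric sequence of values of $\eta$ gives the theorem without logarithmic loss.

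\subsection{Tests with finitely many sellers}

\begin{theorem}\label{thm:finite}
Fix any scale, let $N\ge2$, and put $H=n\min\{n,\log N\}$.
\begin{enumerate}
\item[(a)] If $N\ge n^4$, there is a market $\hat\rho$, computed from the test data, such that for every true market $\rho$ and every $k\ge n$,
\[
\E\sup_T|W_k(\hat\rho,T)-W_k(\rho,T)|\le C\sqrt{k/H}.
\]
\item[(b)] For every $k\ge1$, every score average $T$, and every forecast $\hat W$ computed from the test data,
\[
\sup_\rho\E|\hat W-W_k(\rho,T)|\ge c\min\{1,\sqrt{k/H}\}.
\]
\end{enumerate}
\end{theorem}

In the range of part (a), the worst-case error can be made to vanish if and only if $k=o(H)$. There is no condition on the number of levels, which may even exceed the number of ratings in the test.

The supremum over $T$ is inside the expectation. A platform that chooses its scores, or its whole aggregator, to maximize $W_k(\hat\rho,T)$ therefore loses at most $2C\sqrt{k/H}$ in expectation relative to a platform that knows $\rho$.

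\section{Application to the comparison of rating scales}
\label{sec:application}

\subsection{Grouping sellers by estimated quality}

Consider the following idealization of the estimation step in \citet{gj}. Each seller has $n$ ratings whose average serves as her type, and one further rating. The \emph{proxy market} assigns to each type the conditional distribution of the further rating. We use the same scale for all ratings and assume that there is no sampling error.

\begin{proposition}\label{prop:proxy}
Along any sequence with $k/n\to\infty$, there are markets with binary ratings, ranked by their average, for which $W_k\to1/2$ while the proxy market has $W_k\to0$.
\end{proposition}

The proxy method thus has a horizon at most linear in $n$. Its groups mix sellers whom a longer record would separate. For $n\ll k\ll H$ and $N\ge n^4$, Theorem~\ref{thm:finite} shows that the same data support an accurate forecast.

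\subsection{Large deviations learning rates}

Garg and Johari compare scales by the exponential rate $r$ at which ranking errors between $M$ equally likely types vanish. Consider a binary scale whose probabilities of a positive rating are $\sin^2(a_i/2)$, with $0\le a_1<\dots<a_M\le\pi$. Their Theorem 1 gives
\begin{equation}\label{eq:rate}
r=\min_i\Big\{-2\log\cos\frac{a_{i+1}-a_i}{2}\Big\}.
\end{equation}
In particular, no binary scale has a rate above $-2\log\cos\frac{\pi}{2(M-1)}$.

\begin{theorem}\label{thm:rate}
Suppose there are $M\ge2$ equally likely types, and $M$ is known.
\begin{enumerate}
\item[(a)] For any scale, $L_M(\rho)$ determines the rating distribution of each type, and hence the rate for each score function.
\item[(b)] For every $\varepsilon>0$ there are binary scales $A$ and $B$, each with strictly increasing probabilities of a positive rating, such that
\[
r_A=-2\log\cos\frac{\pi}{2M},\qquad r_B<\varepsilon,
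\]
and the following holds. If a test collects at most $M-1$ ratings per seller, divided between the scales in any manner, its law is unchanged when the rating probabilities of $A$ and $B$ are exchanged.
\end{enumerate}
\end{theorem}

In part (b), ratings on both scales are independent given the seller's type, and the test may be adaptive. For $M=3$, scale $A$ has probabilities approximately $(0.067,0.5,0.933)$, and scale $B$ has probabilities close to $(0.25,0.25,1)$. If the number of types is unrestricted, taking $M=n+1$ shows that no fixed test length suffices to compare rates. Finite-horizon accuracy can still be forecast in that case, by Theorem~\ref{thm:horizon}.

\section{Conclusion and discussion}

A test without ground truth can evaluate a rating scale well beyond the length of the test. Its reach is of order $n\min\{n,\log N\}$ ratings, however fine the scale. For this purpose, an additional rating for each test seller is eventually worth more than any number of additional sellers.

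\subsection{Limitations}

\paragraph{Constants} Our results identify orders of growth. The proof gives $C=10400$ in Theorem~\ref{thm:horizon}(a), so it does not provide useful error bars for a test with three ratings per seller. The lower bounds are worst-case statements and do not show that any particular empirical comparison is mistaken.

\paragraph{Rating behavior} We assume equal match rates, ratings that are independent given quality, and behavior that does not change after the test. Inflation over time would add an error that we do not model.

\subsection{Future work}

\paragraph{Computation} The estimator in Theorem~\ref{thm:finite} searches over exponentially many markets. We do not know whether a polynomial-time estimator attains the same guarantee.

\paragraph{Smaller panels} We have not optimized the condition $N\ge n^4$. The minimax error for tests with few sellers and long records remains open.

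\appendix
\section{Proofs}

\subsection{Upper bounds}

In Lemmas~\ref{lem:reduce}--\ref{lem:main}, $Y$ is any finite partially ordered set. For a nondecreasing $f:Y^m\to[0,1]$, write $F(\sigma)=\sigma^{\otimes m}(f)$. The function $F$ is continuous. Replacing one coordinate at a time shows that it is nondecreasing for $\preceq$. Define the pseudometric
\[
\Delta_m(\rho,\rho')=\sup_f\int_0^1|F(\rho_u)-F(\rho'_u)|\,du ,
\]
where the supremum is over all such $f$.

\begin{lemma}\label{lem:reduce}
For every aggregator $T$, $|W_k(\rho,T)-W_k(\rho',T)|\le4\Delta_k(\rho,\rho')$.
\end{lemma}

\begin{proof}
Change the first seller's rating distribution from $\rho_U$ to $\rho'_U$. Condition on the second seller's percentile $v$ and aggregate $t$, and let $f=(1+\sgn(T-t))/2$. The conditional expectation changes by $2\int\sgn(u-v)(F(\rho'_u)-F(\rho_u))\,du$, which is at most $2\Delta_k$ in absolute value. Then change the second seller's distribution in the same way.
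\end{proof}

\begin{lemma}\label{lem:fourier}
Fix $h:Y\to\mathbb R$ and let $\psi_\omega(y)=\tan(\arctan h(y)-\omega/2)$. For each integer $j$, the $j$th Fourier coefficient of the $2\pi$-periodic function $\omega\mapsto\sgn\sigma(\psi_\omega)$ is a polynomial of degree at most $|j|$ in the distribution $\sigma$.
\end{lemma}

\begin{proof}
Let $\xi(y)=-e^{-2i\arctan h(y)}$, and for $|z|<1$ let
\[
\Phi(z)=\sum_y\sigma(y)\frac{1+z\xi(y)}{1-z\xi(y)}=1+2\sum_{j\ge1}\sigma(\xi^j)z^j .
\]
Each fraction has positive real part. Hence $\log\Phi(z)=\sum_{j\ge1}\gamma_j(\sigma)z^j$ is analytic in the disc, with imaginary part bounded by $\pi/2$. Expanding the logarithm at $z=0$ shows that $\gamma_j$ is a polynomial of degree at most $j$ in $\sigma$.

The function $\Phi$ is rational and not identically zero, and $\Phi(e^{i\omega})=i\sigma(\psi_\omega)$. So, except at finitely many $\omega$, the radial limit of $\operatorname{Im}\log\Phi$ is $\frac\pi2\sgn\sigma(\psi_\omega)$. By dominated convergence, the $j$th Fourier coefficient of this limit is $0$ for $j=0$ and $\gamma_j(\sigma)/(2i)$ for $j>0$. The remaining coefficients are the conjugates of these.
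\end{proof}

We will use the Jackson kernel
\[
J_q(\omega)=\frac{3}{q(2q^2+1)}\left(\frac{\sin(q\omega/2)}{\sin(\omega/2)}\right)^4 .
\]
It is a probability density with respect to $d\omega/2\pi$ on $[-\pi,\pi]$. As a multiple of the square of the Fej\'er kernel, it is a trigonometric polynomial of degree $2q-2$ with nonnegative Fourier coefficients. Since $|\sin(\omega/2)|\ge|\omega|/\pi$, its mass outside $[-\lambda,\lambda]$ is at most $\pi^3/(2q^3\lambda^3)$.

\begin{lemma}\label{lem:separate}
Let $f:Y^m\to[0,1]$ be nondecreasing, and suppose $F(\alpha)-F(\beta)\ge\eta>0$. For each integer $d\ge0$ there is a real polynomial $Q$ of degree at most $d$, with $0\le Q\le1$ on all distributions, such that
\[
Q(\sigma)\ge1-\delta\ \text{ if }\sigma\succeq\alpha,\qquad
Q(\sigma)\le\delta\ \text{ if }\sigma\preceq\beta,\qquad\text{where }
\delta=\left(\frac{25\sqrt m}{(d+1)\eta}\right)^3 .
\]
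\end{lemma}

\begin{proof}
We may assume that $\eta=F(\alpha)-F(\beta)\le1$. Averaging over permutations, we may also assume that $f$ is symmetric.

We first construct a score function. Let $\sigma_s=s\alpha+(1-s)\beta$, and let $h_s(y)=\E f(y,Y_2,\dots,Y_m)$ with the $Y_i$ independent with law $\sigma_s$. Then $h_s$ is nondecreasing with values in $[0,1]$, and
\[
\eta=\int_0^1\frac{d}{ds}F(\sigma_s)\,ds=m\int_0^1\big(\alpha(h_s)-\beta(h_s)\big)\,ds .
\]
Under $\sigma_s^{\otimes m}$, the centered variables $h_s(Y_i)$ are the projections of $f$ onto $m$ orthogonal spaces of mean-zero functions. Thus $m\Var_{\sigma_s}(h_s)\le\Var f\le1/4$. Pointwise we have $\sigma_s\ge2\min\{s,1-s\}\,\sigma_{1/2}$, and so
\[
\int_0^1\sqrt{\Var_{\sigma_{1/2}}(h_s)}\,ds\le\int_0^1\frac{ds}{\sqrt{8m\min\{s,1-s\}}}=\frac1{\sqrt m}.
\]
Let $h=\sqrt m\int_0^1(h_s-\sigma_{1/2}(h_s))\,ds$. This function is nondecreasing. Using Minkowski's inequality for the last bound,
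\[
|h|\le\sqrt m,\qquad \alpha(h)=-\beta(h)=\frac{\eta}{2\sqrt m},\qquad \alpha(h^2)+\beta(h^2)\le2 .
\]

Now let $|\omega|\le\lambda:=\eta/(5\sqrt m)$ and $t=\tan(\omega/2)$. Then $|t|\le\eta/(8\sqrt m)$ and $|th|\le1/8$. The function of Lemma~\ref{lem:fourier} is
\[
\psi_\omega=\frac{h-t}{1+th}=h-t\,\frac{1+h^2}{1+th}.
\]
It is nondecreasing on $Y$, because $x\mapsto(x-t)/(1+tx)$ increases on $[-\sqrt m,\sqrt m]$. Moreover,
\[
\alpha(\psi_\omega)\ge\frac{\eta}{2\sqrt m}-\frac{\eta}{8\sqrt m}\cdot3\cdot\frac87>0,
\]
and similarly $\beta(\psi_\omega)<0$. Hence, for all $|\omega|\le\lambda$, $\sigma(\psi_\omega)$ is positive when $\sigma\succeq\alpha$ and negative when $\sigma\preceq\beta$.

Take $q=\lfloor d/2\rfloor+1\ge(d+1)/2$, and set
\[
Q(\sigma)=\int_{-\pi}^{\pi}J_q(\omega)\,\frac{1+\sgn\sigma(\psi_\omega)}2\,\frac{d\omega}{2\pi}\in[0,1].
\]
By Lemma~\ref{lem:fourier}, this is a polynomial of degree at most $2q-2\le d$. Its error on either set is at most the mass of $J_q$ outside $[-\lambda,\lambda]$. That mass is at most $4\pi^3/((d+1)\lambda)^3\le\delta$, since $4\pi^3<125$.
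\end{proof}

\begin{lemma}\label{lem:main}
For any two markets and any integers $m,d\ge1$,
\[
\Delta_m(\rho,\rho')\le2600\,\frac{\sqrt m}{d}+2(2e)^d\,\TV\big(L_d(\rho),L_d(\rho')\big).
\]
\end{lemma}

\begin{proof}
Call the last term $\zeta$. Let $Q$ be any polynomial of degree at most $d$ with values in $[0,1]$ on distributions. Make it homogeneous of degree $d$ by multiplying its terms by powers of $\sum_y\sigma(y)$. The polarization identity then gives $Q(\sigma)=\sigma^{\otimes d}(\Lambda)$, where
\[
\Lambda(y_1,\dots,y_d)=\frac1{d!}\sum_{\emptyset\ne S\subseteq\{1,\dots,d\}}(-1)^{d-|S|}|S|^d\,Q(\sigma_S)
\]
and $\sigma_S$ is the empirical distribution of $(y_i)_{i\in S}$. Since $|\Lambda|\le2^dd^d/d!\le(2e)^d$,
\begin{equation}\label{eq:moments}
\left|\int_0^1\big(Q(\rho_u)-Q(\rho'_u)\big)\,du\right|\le\zeta .
\end{equation}

Fix $f$ and a level $a\in[0,1]$. Put $\eta_l=4^l\cdot50\sqrt m/d$ for $l\ge0$. We may assume $\eta_1\le1$, since otherwise the lemma is trivial. Let $l^*$ be the largest $l$ with $\eta_l\le1$. For $1\le l\le l^*$ define
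\begin{align*}
\mathcal U&=\{\rho_u:F(\rho_u)>a\}, & \mathcal U_l&=\{\rho_u:F(\rho_u)\ge a+\eta_l\},\\
\mathcal L&=\{\rho'_u:F(\rho'_u)\le a\}, & \mathcal L_l&=\{\rho'_u:F(\rho'_u)\le a-\eta_l\}.
\end{align*}
There are polynomials $A_l,B_l$ of degree at most $\lfloor d/2^{l+1}\rfloor$, with values in $[0,1]$ on distributions, such that
\begin{align*}
A_l&\ge1-8^{-l}\text{ on }\mathcal U_l, & A_l&\le8^{-l}\text{ on }\mathcal L,\\
B_l&\ge1-8^{-l}\text{ on }\mathcal L_l, & B_l&\le8^{-l}\text{ on }\mathcal U .
\end{align*}
To construct $A_l$, use a constant if $\mathcal U_l$ or $\mathcal L$ is empty. Otherwise each set is indexed by an interval of $u$. Markets have one-sided limits in $u$, because nondecreasing functions span all functions on $Y$. So the closure of $\mathcal U_l$ has a least element $\alpha$, and the closure of $\mathcal L$ has a greatest element $\beta$. By continuity $F(\alpha)-F(\beta)\ge\eta_l$, and Lemma~\ref{lem:separate} applies with $\delta\le8^{-l}$. The same argument for $\mathcal U$ and $\mathcal L_l$ gives $1-B_l$.

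Define $Q_0=0$ and $Q_l=A_l+(1-A_l)(1-B_l)Q_{l-1}$, and let $Q=Q_{l^*}$. Its degree is at most $2\sum_{l\ge1}d/2^{l+1}=d$. It is the acceptance probability of the following procedure. For $l=l^*,\dots,1$, toss a coin with heads probability $A_l(\sigma)$ and accept on heads. Otherwise, toss a coin with heads probability $B_l(\sigma)$ and reject on heads. Reject if no coin shows heads.

For $\sigma\in\mathcal U_l$, rejection requires heads from some $B_j$ with $j\ge l$, or tails from $A_l$. This has probability at most $\sum_{j\ge l}8^{-j}+8^{-l}\le3\cdot8^{-l}$. Symmetrically, $\sigma\in\mathcal L_l$ is accepted with probability at most $3\cdot8^{-l}$.

Let $\epsilon(x)=1$ for $|x|<\eta_1$, and $\epsilon(x)=3\cdot8^{-l}$ for $\eta_l\le|x|<\eta_{l+1}$ with $l\ge1$. We have shown that, for every $u$,
\[
\mathbf 1\{F(\rho_u)>a\}\le Q(\rho_u)+\epsilon(F(\rho_u)-a),\qquad
Q(\rho'_u)\le\mathbf 1\{F(\rho'_u)>a\}+\epsilon(F(\rho'_u)-a).
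\]
Let $p(a)$ and $p'(a)$ be the measures of $\{u:F(\rho_u)>a\}$ and $\{u:F(\rho'_u)>a\}$. Integrate in $u$ and apply \eqref{eq:moments}, and then repeat the construction with the markets exchanged. This gives
\[
|p(a)-p'(a)|\le\zeta+\int_0^1\big[\epsilon(F(\rho_u)-a)+\epsilon(F(\rho'_u)-a)\big]\,du .
\]
The two sets are final segments of $[0,1]$, so their symmetric difference has measure $|p(a)-p'(a)|$. Therefore
\[
\int_0^1|F(\rho_u)-F(\rho'_u)|\,du=\int_0^1|p(a)-p'(a)|\,da\le\zeta+4\int_0^\infty\epsilon(x)\,dx .
\]
The last integral equals $4\eta_0+\sum_{l\ge1}9\cdot2^{-l}\eta_0=13\eta_0$, and $52\eta_0=2600\sqrt m/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:horizon}(a)]
Apply Lemma~\ref{lem:main} with $m=k$ and $d=n$, and then Lemma~\ref{lem:reduce}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(a)]
Here $Y$ is totally ordered. Let $d=\min\{n,\lceil(\log N)/50\rceil\}$ and $D=nd$, so that $H/50\le D\le\sqrt N$. By Lemma~\ref{lem:reduce}, it suffices to construct $\hat\rho$ with $\E\Delta_k(\rho,\hat\rho)\le C\sqrt{k/D}$ for all $k\ge n$.

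\emph{Step 1: merge levels.} Form the empirical distribution function of the first ratings of $\lfloor N/2\rfloor$ sellers. For $j=1,\dots,D$, make a singleton cell of the level at which it first reaches $j/D$. Let the maximal runs of remaining levels be the other cells. There are $K\le3D$ cells, and each cell with more than one level has empirical mass at most $1/D$. Let $w$ be the largest $L_1(\rho)$-mass of such a cell, or $0$ if there is none. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\E w\le1/D+C/\sqrt N\le C/D$.

Let $\rho^-$ and $\rho^+$ be the markets obtained by moving each rating to the bottom and to the top of its cell. Then $\rho^-_u\preceq\rho_u\preceq\rho^+_u$. Let $R^\pm_u(y)$ be their probabilities of a rating at least $y$. The difference $R^+_u(y)-R^-_u(y)$ is either zero for all $u$ or the $\rho_u$-mass of a fixed cell with more than one level. Its integral over $u$ is therefore at most $w$. Averaging over $[u,u+\delta]$ and using monotonicity gives
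\[
R^+_u(y)\le R^-_{u+\delta}(y)+w/\delta\qquad\text{for all $y$ and all $u\le1-\delta$.}
\]
It follows that $\rho^+_u(h)\le\rho^-_{u+\delta}(h)+w/\delta$ for each nondecreasing $h:Y\to[0,1]$. Replacing one coordinate at a time, $F(\rho^+_u)\le F(\rho^-_{u+\delta})+kw/\delta$ for each nondecreasing $f:Y^k\to[0,1]$. Hence
\[
\int_0^1\big(F(\rho^+_u)-F(\rho^-_u)\big)\,du\le\delta+kw/\delta ,
\]
which is also trivially true for $\delta\ge1$. Optimizing $\delta$ gives $\Delta_k(\rho,\rho^-)\le2\sqrt{kw}$, whose expectation is at most $C\sqrt{k/D}$.

\emph{Step 2: fit the test distribution.} Condition on the cells. After rounding down, the records of the remaining $N'\ge N/2$ sellers are independent samples from $L_n(\rho^-)$.

For an integer $G$, consider the markets on the $K$ rounded levels that are constant on each of $G$ equal intervals of $u$ and whose tail probabilities are multiples of $1/G$. There are at most $\binom{2G}{G}^K\le4^{GK}$ of them. One of them is obtained from $\rho^-$ by rounding down both $u$ and the tail probabilities. Each of its tail probabilities is within $2/G$ of the true one in $L^1(du)$, so its test distribution is within $2nK/G$ of $L_n(\rho^-)$ in total variation.

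We use Yatracos's minimum distance estimate \citep[Chapter~6]{devroye}. Given $N'$ samples from $P$ and a finite family $\mathcal P$, it returns $\hat P\in\mathcal P$ with
\[
\E\TV(\hat P,P)\le3\min_{P'\in\mathcal P}\TV(P',P)+C\sqrt{\log(2|\mathcal P|)/N'} .
\]
Apply it to the test distributions of these markets, with $G=\lceil(n^2KN)^{1/3}\rceil$. Since $K\le3nd$ and $n^4\le N$, the selected market $\hat\rho$ satisfies
\[
\E\TV\big(L_n(\hat\rho),L_n(\rho^-)\big)\le C(nK^2/N)^{1/3}\le Cd^{2/3}N^{-1/12}.
\]

\emph{Step 3: group ratings into blocks.} Let $b=\lfloor n/d\rfloor$ and $m=\lceil k/b\rceil$. Since $k\ge n$, we have $m\le2k/b\le4kd/n$. The families $(\hat\rho_u^{\otimes b})$ and $((\rho_u^-)^{\otimes b})$ are markets on the partially ordered set $Y^b$. A nondecreasing function of $k$ ratings is a nondecreasing function of $m$ blocks, and $d$ blocks contain at most $n$ ratings. Lemma~\ref{lem:main} on $Y^b$ gives
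\[
\E\Delta_k(\hat\rho,\rho^-)\le5200\sqrt{k/D}+C(2e)^dd^{2/3}N^{-1/12}.
\]
Because $d\le1+(\log N)/50$, we have $(2e)^d\le2eN^{1/24}$. So the last term is at most $C/\sqrt d\le C\sqrt{k/D}$. Step 1 and the triangle inequality complete the proof.
\end{proof}

\subsection{Lower bounds}

We use only the lowest and highest levels, coded as $-1$ and $1$. Every score average then ranks sellers by the sum of their ratings. A market is specified by the law $\pi$ of a seller's mean rating $\mu\in[-1,1]$, and $L_n$ depends only on the first $n$ moments of $\pi$. Write $W_k(\pi)$ for the objective, and let $\Gamma(\pi)=\E|\mu-\mu'|$ for independent $\mu,\mu'\sim\pi$.

\begin{lemma}\label{lem:expand}
Let $c_k=k\binom{2k}{k}4^{-k}\in[\sqrt k/2,\sqrt k]$. Then $|W_k(\pi)-c_k\Gamma(\pi)|\le6k\,\E_\pi\mu^2$.
\end{lemma}

\begin{proof}
Let $P(\mu,\mu')=\E\sgn(X_1+\dots+X_{2k})$, where the $X_i$ are independent signs, $k$ with mean $\mu$ and $k$ with mean $-\mu'$. This function is antisymmetric, and nonnegative for $\mu\ge\mu'$. Hence $W_k(\pi)=\E|P(\mu,\mu')|$.

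Expand the sign of the sum as a multilinear polynomial. Its constant coefficient is zero, each linear coefficient is $\binom{2k}{k}4^{-k}$, and its squared coefficients sum to at most one. With $x=k(\mu^2+\mu'^2)$, Cauchy--Schwarz gives
\[
|P(\mu,\mu')-c_k(\mu-\mu')|^2\le\sum_{|S|\ge2}\prod_{i\in S}(\E X_i)^2\le e^x-1-x .
\]
For $x\le1$ the difference is thus at most $x$. For $x>1$ it is at most $1+\sqrt{2x}\le3x$ by the triangle inequality. Now take expectations.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $q\ge1$ be an integer and $\kappa\in(0,1]$, and suppose $s=\kappa/q$ satisfies $s\sqrt k\le1/14400$. There are laws $\pi_0,\pi_1$ on $[-\kappa,\kappa]$ with the same first $2q$ moments and $W_k(\pi_0)-W_k(\pi_1)\ge cs\sqrt k$.
\end{lemma}

\begin{proof}
Let $\nu_0$ and $\nu_1$ be the laws of $\pm\kappa|\sin(\omega/2)|$, with an independent fair sign, when $\omega$ has density $J_q(\omega)$ and $J_q(\omega)(1+\cos3q\omega)$ respectively. For $0\le j\le q$, the trigonometric polynomial $J_q(\omega)\sin^{2j}(\omega/2)$ has degree less than $3q$. So both are probability laws, and their first $2q$ moments agree. Their common second moment is at most
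\[
\frac{3\kappa^2}{q(2q^2+1)}\int_{-\pi}^{\pi}\frac{\sin^2(q\omega/2)}{\sin^2(\omega/2)}\,\frac{d\omega}{2\pi}=\frac{3\kappa^2}{2q^2+1}\le\frac32s^2 .
\]
In particular, $\Gamma(\nu_i)\le2s$.

The $l$th Fourier coefficient of $|\sin(\omega/2)|$ is $-2/(\pi(4l^2-1))$. The coefficients $\hat J_q(j)$ are nonnegative and sum to $J_q(0)\ge q$. Therefore
\[
\E_{\nu_0}|\mu|-\E_{\nu_1}|\mu|=\kappa\sum_{|j|\le2q-2}\frac{2\hat J_q(j)}{\pi(4(3q+j)^2-1)}\ge\frac{s}{50\pi}.
\]
Let $\pi_i$ place mass $1-\varepsilon$ at zero and mass $\varepsilon$ according to $\nu_i$, with $\varepsilon=1/400$. Then $\Gamma(\pi_i)=2\varepsilon(1-\varepsilon)\E_{\nu_i}|\mu|+\varepsilon^2\Gamma(\nu_i)$, so $\Gamma(\pi_0)-\Gamma(\pi_1)\ge\varepsilon s/200$. By Lemma~\ref{lem:expand},
\[
W_k(\pi_0)-W_k(\pi_1)\ge\varepsilon s\sqrt k\left(\frac1{400}-18s\sqrt k\right)\ge\frac{\varepsilon s\sqrt k}{800}.\qedhere
\]
\end{proof}

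\begin{proof}[Proof of Theorems~\ref{thm:horizon}(b) and~\ref{thm:finite}(b)]
Take $q=n$ and $\kappa=\min\{1,n/(14400\sqrt k)\}$ in Lemma~\ref{lem:pair}. The two markets have the same $L_n$, and their objectives differ by at least $c\min\{1,\sqrt k/n\}$. This proves Theorem~\ref{thm:horizon}(b). It also proves Theorem~\ref{thm:finite}(b) when $n\le\log N$.

Suppose $n>\log N$. Take $q=\lceil\log(2N)\rceil\le4\log N$ and
\[
\kappa=\min\Big\{\sqrt{q/(4n)},\ q/(14400\sqrt k)\Big\}\le1 .
\]
The objectives now differ by at least $c\min\{1,\sqrt{k/H}\}$. With respect to the uniform law on $\{-1,1\}^n$, a seller's record has density $\sum_S\E_{\pi_i}[\mu^{|S|}]\prod_{j\in S}x_j$. By Cauchy--Schwarz and orthogonality,
\[
\TV\big(L_n(\pi_0),L_n(\pi_1)\big)^2\le\sum_{j>2q}\binom nj\kappa^{2j}\le\sum_{j>2q}(e/8)^j\le e^{-2q}\le\frac1{4N^2}.
\]
The laws of the whole test are thus within $1/2$ in total variation. It follows that the expected errors of any forecast under the two markets sum to at least half the difference of their objectives.
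\end{proof}

\subsection{Comparison of scales}

\begin{proof}[Proof of Proposition~\ref{prop:proxy}]
Let $\mu=\pm s$ with equal probabilities, where $s=(k^3n)^{-1/8}\to0$. Then $ks^2=(k/n)^{1/4}\to\infty$. Hoeffding's inequality gives $\frac12\ge W_k\ge\frac12(1-2e^{-ks^2})$, so $W_k\to1/2$.

Let $Z$ be the sum of the $n$ proxy ratings. By Bayes' rule, the further rating has conditional mean $\tilde\mu=s\tanh(Z\operatorname{artanh}s)$, which increases in $Z$. For $k\ge n$ we have $\E Z^2\le n+n^2s^2\le2n$. Hence, eventually, $k\E\tilde\mu^2\le Ckns^4=C\sqrt{n/k}\to0$. Lemma~\ref{lem:expand} bounds the proxy objective by $\sqrt{2k\E\tilde\mu^2}+6k\E\tilde\mu^2$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(a) Let $R_i(y)$ be the probability that type $i$ receives a rating at least $y$. For $j\le M$, the probability that a seller's first $j$ ratings are all at least $y$ is $\frac1M\sum_iR_i(y)^j$. By Newton's identities, these numbers determine the multiset $\{R_i(y)\}_i$. Monotonicity in $i$ then determines each $R_i(y)$.

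(b) For $0<\delta<\pi/(2M)$ and $i=1,\dots,M$, put
\[
a_i=\frac{(2i-1)\pi}{2M},\qquad b_i=a_i+(-1)^{i-1}\delta .
\]
Both sequences are strictly increasing and lie in $(0,\pi)$. Let type $i$ be rated positively with probability $(1-\cos a_i)/2$ on scale $A$ and $(1-\cos b_i)/2$ on scale $B$. Equation~\eqref{eq:rate} gives the stated $r_A$. Since $b_2-b_1=\pi/M-2\delta$, it also gives $r_B<\varepsilon$ for $\delta$ close to $\pi/(2M)$.

The angles $x_i=(-1)^{i-1}a_i$ have the form $\pi/(2M)+2\pi j/M$, where $j$ runs over $M$ consecutive integers. Also, $\cos a_i=\cos x_i$ and $\cos b_i=\cos(x_i+\delta)$. For any polynomial $\Psi$ of total degree at most $M-1$, it follows that
\[
\frac1M\sum_{i=1}^M\Psi(\cos a_i,\cos b_i)=\int_{-\pi}^{\pi}\Psi\big(\cos x,\cos(x+\delta)\big)\,\frac{dx}{2\pi}.
\]
The substitution $x\mapsto-x-\delta$ shows that the right side is unchanged when the two arguments of $\Psi$ are exchanged.

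The probability of any test transcript is the product of the probabilities of the test's own choices and one average of this form for each seller. It is therefore unchanged when the rating probabilities of $A$ and $B$ are exchanged.
\end{proof}

\end{document}
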